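\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Vocab}{\mathit{Vocab}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LP}{\mathcal{L}_{\mathcal{P}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Dmin}{\Delta^{\min}}
\newcommand{\revise}{\mathbin{\dot{+}}}
\newcommand{\reviseC}{\mathbin{\dot{+}_{c}}}
\newcommand{\contract}{\mathbin{\dot{-}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Consistency-Based Belief Revision:\\
A Short Proof of its Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Delgrande and Schaub's
characterisation of consistency-based revision in propositional logic.
The characterisation says that the extensions of a knowledge base $K$ by a
sentence $\alpha$ arise from the minimal differences between models of $K$ and
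models of $\alpha$: one negates in $K$ the letters of such a difference, and
adds $\alpha$.
Our proof is a single change of variables, and applies to any alphabet and any
set of formulas $K$.

The finite representations of revision and contraction follow in a few lines.
So do the AGM postulates that Delgrande and Schaub state for revision, with one
correction.
For choice revision, the seventh postulate fails for some selection functions.
It holds, as does the eighth, when selection follows a linear order that
extends set inclusion.
\end{abstract}

\section{Introduction}

We revisit the framework for belief change of Delgrande and Schaub \cite{DS00}.
To revise $K$ by $\alpha$, they rewrite $K$ in a primed copy of the alphabet,
add $\alpha$ together with a maximal consistent set of equivalences
$p\equiv p'$, and keep the unprimed consequences.
Each theory so obtained is an \emph{extension}.
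Choice revision selects one extension, and skeptical revision intersects them
all.

Their report does not single out one of its theorems.
We take its main result to be the characterisation of revision in its
Theorems~6 and~9.
The first identifies the maximal sets of equivalences with the minimal
differences of Satoh \cite{Satoh88}.
The second expresses the revised knowledge base without primed letters.
We prove both in full.
We also treat the other natural candidate, Theorem~1 of the report, on the AGM
postulates.
One clause of that theorem is false if read as a claim about every selection
function.
We give a counterexample and a repair for this clause, and prove the others as
stated.

Informally, the idea is to describe an interpretation of the two alphabets by
saying which unprimed letters are true, and where the primed letters
\emph{disagree} with them.
A set of equivalences is then just an upper bound on the set of disagreements.
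A minimal bound that can be met must be met exactly, and the extension can be
read off.

The next two sections review earlier work and fix notation.
We then prove the characterisation and derive the postulates and the finite
representation.
Last, we apply the same change of variables to arbitrary belief change
scenarios, and in particular to contraction.

\section{Background}

A \emph{belief set} is a deductively closed set of formulas.
We write $K+\alpha$ for the deductive closure of $K\cup\{\alpha\}$, and
$K_\bot$ for the inconsistent belief set.
The AGM postulates \cite{Gardenfors88} for a revision operator $\revise$ are
listed below, the fifth in the weakened form used in \cite{DS00}.
\begin{description}
\item[$(K\revise1)$] $K\revise\alpha$ is deductively closed.
\item[$(K\revise2)$] $\alpha\in K\revise\alpha$.
\item[$(K\revise3)$] $K\revise\alpha\subseteq K+\alpha$.
\item[$(K\revise4)$] $K+\alpha\subseteq K\revise\alpha$ whenever
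  $\neg\alpha\notin K$.
\item[$(K\revise5')$] $K\revise\alpha=K_\bot$ exactly when $K$ or $\alpha$ is
  inconsistent.
\item[$(K\revise6)$] $K\revise\alpha=K\revise\beta$ whenever
  $\vdash\alpha\equiv\beta$.
\item[$(K\revise7)$]
  $K\revise(\alpha\wedge\beta)\subseteq(K\revise\alpha)+\beta$.
\item[$(K\revise8)$]
  $(K\revise\alpha)+\beta\subseteq K\revise(\alpha\wedge\beta)$ whenever
  $\neg\beta\notin K\revise\alpha$.
\end{description}

The ingredients of our argument have precedents.
Minimal symmetric differences are the basis of Satoh's operator
\cite{Satoh88}.
Liberatore and Schaerf \cite{LS97} minimise letters that record disagreement,
in order to reduce revision to circumscription.
As we recall those papers, Eiter and Gottlob \cite{EG92} observe that a minimal
difference contains only letters of the revising formula, and Cadoli, Donini,
Liberatore and Schaerf \cite{CDLS99} use identity~(\ref{eq:flip}) below to
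write Satoh's revision as a disjunction of copies of $K$ with some letters
negated.
The operation that appears in contraction is variable forgetting \cite{LLM03},
which Lang and Marquis \cite{LM10} use as a general means of restoring
consistency.
We assume no result from any of these papers.

The report \cite{DS00} contains no proofs; its full version is \cite{DS03}.
We know of two routes to the characterisation.
The route suggested by the report is substitution.
To justify it, one shows that maximality forces $p'\equiv\neg p$ for each
omitted equivalence, replaces the primed letters by their equivalents, and
shows that the leftover equivalences have no further unprimed consequences.
The correspondence with minimal differences is then a separate argument.
The other route proves that correspondence first, then identifies the models of
the revision with Satoh's, and then converts these to a formula as in
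\cite{CDLS99}.

Our proof replaces these stages by one equivalence, (\ref{eq:key}) below, which
is checked directly and holds for every set of equivalences, maximal or not.
It gives both the maximal sets and the extensions that they determine.
This is the simplification that we claim.
We have not been able to make a line-by-line comparison with the proofs in
\cite{DS03}.

\section{Formal Preliminaries}

Let $\LP$ be the classical propositional language over an alphabet $\PP$, which
may be finite or infinite, and let $\Cn$ denote deductive closure.
By completeness we identify derivability with entailment, and consistency with
satisfiability.
An interpretation is identified with the set of letters that it makes true.
The set of letters occurring in $K$ is $\Vocab(K)$.
Where a set of formulas is expected, a formula stands for its singleton.

Let $\PP'=\{p'\mid p\in\PP\}$ be a disjoint copy of $\PP$, and let $K'$ be $K$
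with every letter primed.
We name a set of equivalences by the letters that it \emph{omits}:
\[
\EQ_S=\{p\equiv p'\mid p\in\PP\setminus S\}\qquad(S\subseteq\PP).
\]
A \emph{belief change scenario} is a triple $(K,U,V)$ of subsets of $\LP$.

\begin{definition}[Extension \cite{DS00}]\label{def:ext}
Suppose that $\EQ_S$ is maximal under inclusion subject to
$K'\cup\EQ_S\cup U\cup V$ being consistent.
Then $\Cn(K'\cup\EQ_S\cup U)\cap\LP$ is a (consistent definitional)
\emph{extension} of $(K,U,V)$, and $\EQ_S$ \emph{underlies} it.
\end{definition}

We call $S$ an \emph{index} of this extension.
A \emph{selection function} $c$ picks one member from each nonempty family of
indices.

For $D\subseteq\PP$, let $\phi^D$ result from $\phi$ by replacing each $p\in D$
with $\neg p$, and let $K^D=\{\phi^D\mid\phi\in K\}$.
Writing $\sd$ for symmetric difference, we have
\begin{equation}\label{eq:flip}
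M\models\phi^D\quad\text{iff}\quad M\sd D\models\phi ,
\end{equation}
since this holds when $\phi$ is a letter.
Put
\[
\Delta(U,K)=\{M\sd N\mid M\models U,\ N\models K\},
\]
and let $\Dmin(U,K)$ consist of its inclusion-minimal members.
As $D=M\sd N$ means $N=M\sd D$, identity (\ref{eq:flip}) gives
\begin{equation}\label{eq:delta}
D\in\Delta(U,K)\quad\text{iff}\quad K^D\cup U\text{ is consistent.}
\end{equation}

\section{Revision}

\begin{definition}[Revision \cite{DS00}]\label{def:rev}
The \emph{skeptical revision} $K\revise\alpha$ is the intersection of the
extensions of $(K,\{\alpha\},\emptyset)$.
The \emph{choice revision} $K\reviseC\alpha$ is the extension whose index is
picked by $c$.
\end{definition}
If there is no extension, we take both to be $K_\bot=\LP$.
This is the value of the empty intersection, and the value that $(K\revise5')$
requires.

Table~\ref{tab:eg} previews the characterisation on an example from
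\cite{DS00}.
We try each way of negating letters in $K$, and keep the minimal ways that
yield consistency with $\alpha$.
The two extensions are $\Cn(\neg p\wedge q)$ and $\Cn(p\wedge\neg q)$.

\begin{table}[h]
\[
\begin{array}{c|c|c|c}
D & K^D & D\in\Delta(\alpha,K) & D\in\Dmin(\alpha,K)\\
\hline
\emptyset & p\wedge q           & \text{no}  & \text{no}\\
\{p\}     & \neg p\wedge q      & \text{yes} & \text{yes}\\
\{q\}     & p\wedge\neg q       & \text{yes} & \text{yes}\\
\{p,q\}   & \neg p\wedge\neg q  & \text{yes} & \text{no}
\end{array}
\]
\caption{Revising $K=p\wedge q$ by $\alpha=\neg p\vee\neg q$.}
\label{tab:eg}
\end{table}

The general statement is as follows.
Its first part is Theorem~6 of \cite{DS00}.
Its second part is Theorem~9 of \cite{DS00} for one extension at a time, and
without any finiteness assumption.

\begin{theorem}[Characterisation]\label{thm:main}
Let $K,U\subseteq\LP$ and $S\subseteq\PP$.
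\begin{enumerate}
\item $\EQ_S$ underlies an extension of $(K,U,\emptyset)$ iff
  $S\in\Dmin(U,K)$.
\item In that case the extension is $\Cn(K^S\cup U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The interpretations of $\PP\cup\PP'$ correspond one-to-one to the pairs
$\langle M,D\rangle$ of subsets of $\PP$, where $M$ is the set of true unprimed
letters and $D$ is the set of those $p$ for which $p$ and $p'$ disagree.
Under $\langle M,D\rangle$, the letter $p'$ has the value that $M$ gives to
$p^D$, and $p\equiv p'$ holds iff $p\notin D$.
Hence
\begin{equation}\label{eq:key}
\langle M,D\rangle\models K'\cup\EQ_S\cup U
\quad\text{iff}\quad
D\subseteq S\ \text{ and }\ M\models K^D\cup U .
\end{equation}

By (\ref{eq:delta}) and (\ref{eq:key}), $K'\cup\EQ_S\cup U$ is consistent iff
$S$ includes a member of $\Delta(U,K)$.
The minimal such $S$ are the minimal members of $\Delta(U,K)$.
Since maximising $\EQ_S$ is minimising $S$, part~1 follows.

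If $S\in\Dmin(U,K)$, then by (\ref{eq:delta}) the right side of (\ref{eq:key})
can hold only for $D=S$.
So the models of $K'\cup\EQ_S\cup U$, restricted to $\PP$, are exactly the
models of $K^S\cup U$.
The two sets therefore have the same consequences in $\LP$, which is part~2.
\end{proof}

\subsection{Properties of Revision}

\paragraph{The range of the indices:}
Only letters common to $K$ and $\alpha$ are ever negated.
The next result thus includes Theorem~11 of \cite{DS00}.

\begin{theorem}\label{thm:range}
Let $K\subseteq\LP$ and $\alpha\in\LP$.
Every member of $\Dmin(\alpha,K)$ is a subset of
$\Vocab(K)\cap\Vocab(\alpha)$, so $\Dmin(\alpha,K)$ is finite.
It is nonempty iff $K$ and $\alpha$ are each consistent.
\end{theorem}

\begin{proof}
Let $D\in\Delta(\alpha,K)$.
Since $K^D=K^{D\cap\Vocab(K)}$, we get $D\cap\Vocab(K)\in\Delta(\alpha,K)$ from
(\ref{eq:delta}).
As $\Delta$ is symmetric in its arguments, also
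$D\cap\Vocab(\alpha)\in\Delta(\alpha,K)$.
This proves the first claim.
It also shows that if $\Delta(\alpha,K)$ is nonempty then it has a finite
member, and hence a minimal one.
Finally, $\Delta(\alpha,K)$ is nonempty iff $K$ and $\alpha$ both have models.
\end{proof}

\paragraph{The postulates:}
We turn to Theorem~1 of \cite{DS00}.

\begin{theorem}\label{thm:agm}
Let $K$ be a belief set and $c$ a selection function.
\begin{enumerate}
\item Both $\revise$ and $\reviseC$ satisfy $(K\revise1)$--$(K\revise4)$,
  $(K\revise5')$ and $(K\revise6)$.
\item If $E$ is an extension of $(K,\{\alpha\},\emptyset)$ and $E+\beta$ is
  consistent, then $E+\beta$ is an extension of
  $(K,\{\alpha\wedge\beta\},\emptyset)$.
\item The operator $\revise$ satisfies $(K\revise7)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Theorem~\ref{thm:main}, the extensions are the belief sets
$\Cn(K^S\cup\{\alpha\})$ with $S\in\Dmin(\alpha,K)$.
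They contain $\alpha$, and both they and their indices depend on $\alpha$ only
through its models.
This gives $(K\revise1)$, $(K\revise2)$ and $(K\revise6)$.
They are consistent by (\ref{eq:delta}), so Theorem~\ref{thm:range} gives
$(K\revise5')$.
If $K+\alpha$ is consistent, then $\Dmin(\alpha,K)=\{\emptyset\}$ and the only
extension is $K+\alpha$.
If not, then $K+\alpha=\LP$ and $\neg\alpha\in K$.
In both cases $(K\revise3)$ and $(K\revise4)$ hold.

2. Let $S$ be an index of $E$, so that
$E+\beta=\Cn(K^S\cup\{\alpha\wedge\beta\})$.
By (\ref{eq:delta}), $S\in\Delta(\alpha\wedge\beta,K)$.
It is minimal there, being minimal in the larger family $\Delta(\alpha,K)$.
Now apply Theorem~\ref{thm:main}.

3. Let $\phi\in K\revise(\alpha\wedge\beta)$.
For every extension $E$ of $(K,\{\alpha\},\emptyset)$ we have $\phi\in E+\beta$,
by part~2 or because $E+\beta=\LP$.
So $\beta\supset\phi$ lies in every such $E$, and hence in $K\revise\alpha$.
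Thus $\phi\in(K\revise\alpha)+\beta$.
\end{proof}

\paragraph{Choice revision and conjunctions:}
The report lists $(K\revise7)$ for $\reviseC$ too, with no condition on $c$.
Some condition is needed.
Take
\[
K=\Cn(p\wedge q\wedge r),\qquad
\alpha=\neg p\vee\neg q\vee\neg r,\qquad
\beta=\neg p\vee\neg q .
\]
The indices for $\alpha$ are $\{p\},\{q\},\{r\}$, and those for
$\alpha\wedge\beta$ are $\{p\},\{q\}$.
If $c$ picks $\{p\}$ from the first family and $\{q\}$ from the second, then
\[
K\reviseC(\alpha\wedge\beta)=\Cn(p\wedge\neg q\wedge r)
\ \not\subseteq\
\Cn(\neg p\wedge q\wedge r)=(K\reviseC\alpha)+\beta .
\]

The intended reading may be that, whatever is chosen for $\alpha$, some choice
for $\alpha\wedge\beta$ satisfies the inclusion.
That is true, by part~2 of Theorem~\ref{thm:agm}.
Indeed, the familiar device of selecting by a fixed order (compare
\cite{KM91,PW18}) gives one function that works for all $K$, $\alpha$ and
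$\beta$.

\begin{theorem}\label{thm:choice}
Let $<$ be a linear order on the finite subsets of $\PP$ that extends proper
inclusion.
Suppose that $c$ picks the $<$-least member of each nonempty finite family of
finite sets.
Then $\reviseC$ satisfies $(K\revise7)$ and $(K\revise8)$.
\end{theorem}

\begin{proof}
If $(K\reviseC\alpha)+\beta$ is inconsistent, both postulates are trivial.
Otherwise, let $S$ be the index picked for $\alpha$.
It is the $<$-least finite member of $\Delta(\alpha,K)$, because each finite
member includes a minimal one.
By (\ref{eq:delta}), $S$ lies in the subfamily $\Delta(\alpha\wedge\beta,K)$,
so it is the $<$-least finite member of that family too.
Hence $S$ is also picked for $\alpha\wedge\beta$, and
$K\reviseC(\alpha\wedge\beta)=\Cn(K^S\cup\{\alpha\wedge\beta\})
=(K\reviseC\alpha)+\beta$.
\end{proof}

Such orders exist.
Order $\PP$ linearly and compare finite sets as binary numerals: for $D\neq E$,
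put $D<E$ when the greatest letter of $D\sd E$ belongs to $E$.

\section{Finite Representations}

When the knowledge base is given by a formula, so is its revision.

\begin{theorem}\label{thm:finite}
For formulas $K$ and $\alpha$,
\[
\Cn(K)\revise\alpha
=\Cn\Bigl(\alpha\wedge\bigvee_{S\in\Dmin(\alpha,K)}K^S\Bigr),
\]
where the empty disjunction is $\bot$.
If $c$ picks the index $S$, then $\Cn(K)\reviseC\alpha=\Cn(\alpha\wedge K^S)$.
\end{theorem}

\begin{proof}
Replacing $\Cn(K)$ by $K$ changes neither $\Dmin$ nor, by (\ref{eq:flip}), the
models of $\Cn(K)^S$.
So by Theorem~\ref{thm:main} the extensions are the sets
$\Cn(\alpha\wedge K^S)$ for $S\in\Dmin(\alpha,K)$.
This family of indices is finite by Theorem~\ref{thm:range}, and a formula
follows from each of finitely many formulas iff it follows from their
disjunction.
\end{proof}

The disjunction is the formula written $\lceil(K,\{\alpha\},\emptyset)\rceil$
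in \cite{DS00}.
Theorem~9 there also has a version in which $K^S$ is replaced by the infinite
conjunction of $\Cn(K)^S$.
The first sentence of the proof shows that the two versions have the same
models, so both are established.

\section{The General Approach}

Equivalence (\ref{eq:key}) does not require $S$ to be minimal.
It therefore also describes scenarios with $V\neq\emptyset$, which are used in
\cite{DS00} for contraction and for static integrity constraints.

\begin{theorem}\label{thm:general}
Let $K,U,V\subseteq\LP$.
Then $\EQ_S$ underlies an extension of $(K,U,V)$ iff $S\in\Dmin(U\cup V,K)$.
In that case the extension is $\bigcap_{D\subseteq S}\Cn(K^D\cup U)$.
\end{theorem}

\begin{proof}
By Definition~\ref{def:ext}, the scenarios $(K,U,V)$ and $(K,U\cup V,\emptyset)$
have the same indices, so Theorem~\ref{thm:main} gives the first claim.
By (\ref{eq:key}), a formula of $\LP$ follows from $K'\cup\EQ_S\cup U$ iff it
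follows from $K^D\cup U$ for every $D\subseteq S$.
\end{proof}

The \emph{skeptical contraction} $K\contract\alpha$ of \cite{DS00} is the
intersection of the extensions of $(K,\emptyset,\{\neg\alpha\})$; as before, an
empty intersection is $\LP$.
For $\pi:S\to\{\top,\bot\}$, let $K\pi$ result from $K$ by replacing each
$p\in S$ with $\pi(p)$.
We obtain Theorem~10 of \cite{DS00}.

\begin{theorem}
For formulas $K$ and $\alpha$,
\[
\Cn(K)\contract\alpha
=\Cn\Bigl(\bigvee_{S\in\Dmin(\neg\alpha,K)}\
          \bigvee_{\pi:S\to\{\top,\bot\}}K\pi\Bigr).
\]
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:finite}, we may replace $\Cn(K)$ by $K$, and all the
disjunctions are finite.
By Theorem~\ref{thm:general}, the extension with index
$S\in\Dmin(\neg\alpha,K)$ is $\Cn(\bigvee_{D\subseteq S}K^D)$.
Both $\bigvee_{D\subseteq S}K^D$ and $\bigvee_\pi K\pi$ hold in $M$ exactly
when some model of $K$ agrees with $M$ outside $S$.
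Intersecting over $S$ gives the result.
\end{proof}

\section{Conclusion}

We have derived the characterisation of consistency-based revision from one
change of variables, in which the primed letters are described by where they
disagree with the unprimed ones.
The correspondence with minimal differences and the form of each extension are
both read from equivalence~(\ref{eq:key}).
The finite representations and the revision postulates stated in \cite{DS00}
follow, except that $(K\revise7)$ for choice revision needs a condition on the
selection function.
We have not treated the remaining results of the report, such as those on
contraction postulates, complexity and update.

\end{document}
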